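# Divergence of Mutual Information Neural Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the gradient algorithm of the Mutual Information Neural Estimator (MINE) diverges on wide networks. Take any dependent pair with full support and finite variance, any batch size, and any fixed rate for the moving average that corrects the gradient. For all small learning rates, the Donsker–Varadhan bound of a wide two-layer ReLU network falls at least linearly in the training time. At infinite width it tends to $-\infty$ almost surely, although the data are unlimited. The cause is the correction itself: it can reweight the negative samples only by losing some of their mass. Without the correction, linear divergence occurs only beyond a threshold, which we determine exactly. We also give a balanced gradient that keeps the moving average and is strongly consistent at infinite width for every batch size.

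## 1 Introduction

The mutual information of two random vectors $X$ and $Z$ is the Kullback–Leibler divergence of their joint law $P$ from the product $Q$ of their marginals,

$$I(X;Z)=\mathbb E_P\Big[\log\frac{dP}{dQ}\Big].$$

Belghazi et al. (2018) proposed to estimate it by training a neural network on a variational lower bound. They proved consistency for the exact maximizer of the empirical bound. What is run in practice is a mini-batch gradient method. Its gradient is biased, so they replaced one denominator by an exponential moving average and argued that the remaining bias can be made small when the learning rate is small.

Later guarantees also concern exact maximizers (Sreekumar & Goldfeld, 2022). The known obstructions are statistical: the sample size and the variance grow exponentially with the information (Poole et al., 2019; McAllester & Stratos, 2020; Song & Ermon, 2020). They say nothing against the algorithm when the information is moderate and the data are plentiful. Choi & Lee (2020) nevertheless observed drifting and exploding network outputs in experiments.

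We ask whether the algorithm estimates mutual information when it is given fresh data at every step, a small learning rate and an arbitrarily wide network. It does not, however weak the dependence. Our contributions are these:

- We prove an inequality, valid for every critic, that bounds how far the corrected gradient can reweight the negative samples in terms of the mass it loses (Lemma 1). For any architecture with an output bias, on compactly supported data, a convergent run ends at a constant critic (Theorem 1).
- We prove that the bound diverges for every dependent law with full support and finite variance, both at infinite width and for wide finite ReLU networks (Theorems 2 and 3).
- We find the exact condition for linear divergence of the uncorrected gradient. It shows that the correction creates the failure for many laws (Theorem 4).
- We modify the gradient and prove strong consistency, with the batch size and the averaging rate both held fixed (Theorem 5).

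## 2 Background

### 2.1 Mutual information and its dual representation

Write $w=(x,z)\in\mathbb R^d$, $\tilde w=(w,1)$ and $\langle w\rangle=|\tilde w|$. We assume throughout that $\mathbb E_P\langle W\rangle^2<\infty$. The same then holds under $Q$. Put $\|f\|_1=\mathbb E_P|f|+\mathbb E_Q|f|$.

A *critic* is a function $T$ with $\|T\|_1<\infty$, and its value is

$$V(T)=\mathbb E_P[T]-\log\mathbb E_Q[e^{T}].$$

The representation of Donsker & Varadhan (1983) states that $\sup_TV(T)=I(X;Z)$. Adding a constant to $T$ does not change its value.

### 2.2 Wide statistics networks

Our main example of a statistics network is

$$T_\theta(w)=\beta+\frac1{\sqrt M}\sum_{j=1}^M a_j\,(u_j\cdot\tilde w)_+ . \tag{1}$$

It is initialized with $\beta=0$, independent uniform signs $a_j$ and independent standard Gaussian vectors $u_j$. We set $\lambda=1$ if all parameters are trained, and $\lambda=0$ if only $\beta$ and the $a_j$ are. The corresponding tangent kernel (Jacot et al., 2018) is

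$$K^\lambda(w,w')=1+\mathbb E\big[(u\cdot\tilde w)_+(u\cdot\tilde w')_+\big]+\lambda\,(\tilde w\cdot\tilde w')\Pr(u\cdot\tilde w>0,\ u\cdot\tilde w'>0).$$

More generally, a *kernel* is a continuous positive semidefinite function $K$ such that

$$\|K\|_*:=\sup_{w,w'}\frac{|K(w,w')|}{\langle w\rangle\langle w'\rangle}<\infty .$$

We denote its reproducing kernel Hilbert space by $\mathcal H$. All signed measures $\sigma$ below satisfy $\int\langle w\rangle\,d|\sigma|<\infty$, and we write $K\sigma=\int K(\cdot,w)\,d\sigma(w)\in\mathcal H$. The kernel is *universal* if $K\sigma=0$ implies $\sigma=0$.

A gradient step $\theta_{t+1}=\theta_t+\eta_t\int\nabla_\theta T_{\theta_t}\,d\nu_t$ changes the critic by

$$T_{t+1}=T_t+\eta_t\,K_t\nu_t \tag{2}$$

for a suitable function $K_t(w,w')$. For the network (1), $K_t$ approaches $K^\lambda$ as the width grows. We call (2) with a fixed kernel $K_t=K$ the *infinite-width dynamics*.

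## 3 The Dynamics of MINE

We first state the algorithm, then describe its bias, and then derive the divergence. All proofs are in the Appendix.

### 3.1 Method

Fix a batch size $b\ge1$, an averaging rate $\alpha\in(0,1)$ and a starting value $m_0>0$. Put $q=1-\alpha$ and $L=b/\alpha$. The learning rates $\eta_t>0$ are deterministic, and the *training time* $\tau_t=\sum_{s<t}\eta_s$ tends to infinity.

**Algorithm 1 (MINE).** For $t=1,2,\dots$:

1. Draw positives $W^+_{t,1},\dots,W^+_{t,b}$ i.i.d. from $P$, and negatives $W^-_{t,1},\dots,W^-_{t,b}$ i.i.d. from $Q$.
2. Compute $Y_t=\frac1b\sum_i e^{T_t(W^-_{t,i})}$ and $m_t=q\,m_{t-1}+\alpha Y_t$.
3. Form the weights $\omega_{t,i}=e^{T_t(W^-_{t,i})}/m_t$ and the signed measure
$$\nu_t=\frac1b\sum_{i=1}^b\big(\delta_{W^+_{t,i}}-\omega_{t,i}\,\delta_{W^-_{t,i}}\big).$$
4. Set $\theta_{t+1}=\theta_t+\eta_t\int\nabla_\theta T_{\theta_t}\,d\nu_t$.

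The batches are i.i.d. over $t$. Within a batch, positives and negatives may share their $x$ coordinates, as they do in Belghazi et al. (2018). That paper does not write out the recursion for the average. We take the usual reading, in which the current batch is included and the rate is fixed; Chan et al. (2019), for example, use the rate $0.01$. Note that $0\le\omega_{t,i}\le L$.

### 3.2 The bias of the corrected gradient

In the exact gradient of $V$, the negatives carry the weights $e^T/\mathbb E_Q[e^T]$, which have mean one. Training is meant to continue until these weights turn $Q$ into $P$. The next lemma shows that the weights of Algorithm 1 cannot do so. It describes a frozen critic and an average over the last $k$ batches. Let

$$\gamma=\frac{\alpha(1-\alpha)^3}{24\,b}.$$

**Lemma 1 (mass loss).** *Let $y_{j,i}$, for $0\le j<k$ and $1\le i\le b$, be i.i.d. positive random variables with any law. Put*

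$$p_j=\frac{\alpha q^j}{b(1-q^k)},\qquad m=\sum_{j,i}p_j\,y_{j,i},\qquad \omega=\frac{y_{0,1}}m .$$

*For all $k\ge k_0(\alpha)$,*

$$\mathbb E[\omega]+\gamma\,\mathbb E\big[(\omega-1)_+^2\big]\le1 .$$

This leads us to the convex set of reweightings

$$\mathcal W=\big\{h:\ 0\le h\le L,\ \ \mathbb E_Q[h]+\gamma\,\mathbb E_Q[(h-1)_+^2]\le1\big\}.$$

Its only element of mean one is $h=1$. Hence **no $h\in\mathcal W$ satisfies $hQ=P$ unless $X$ and $Z$ are independent.**

The loss of mass also shows along every single trajectory. Suppose the network has an output bias $\beta$, and let $\psi(v)=v-1-\log v\ge0$. Since $1-Y_t/m_t=(q/\alpha)(m_{t-1}/m_t-1)$, we have the identity

$$\beta_{t+1}-\beta_t=\frac{q\,\eta_t}{\alpha}\Big[\psi\Big(\frac{m_{t-1}}{m_t}\Big)-\big(\log m_t-\log m_{t-1}\big)\Big]. \tag{3}$$

With a constant learning rate $\eta$, the quantity $\beta_{t+1}+(q\eta/\alpha)\log m_t$ can therefore never decrease.

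**Theorem 1 (any architecture).** *Let $P$ have compact support, let $T_\theta(w)$ be jointly continuous and have an output bias, and let $\eta_t$ be nonincreasing. Almost surely, either $\theta_t$ is unbounded or*

$$\sum_t\eta_t\operatorname{Var}_Q(T_t)<\infty .$$

*In particular, if $\theta_t$ converges, the limiting critic is constant on the support of $Q$ and has value $0$.*

A drift of $\beta$ alone would be harmless, because $V$ ignores constants. We now show that in a wide network the drift cannot stay in the constant direction.

### 3.3 Theoretical properties

The failure that we establish is the event

$$Q\big(T_t\ge\mathbb E_P[T_t]+c\,\tau_t\big)\ge c . \tag{4}$$

On this event a fixed fraction of the negatives outscore the average positive by a margin proportional to the training time. It implies

$$V(T_t)\le-c\,\tau_t+\log(1/c).$$

#### 3.3.1 Divergence at infinite width

We treat three cases.

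- **(a)** $K$ is $K^0$ or $K^1$, and $P\ne Q$ has support $\mathbb R^d$.
- **(b)** $K(w,w')=1+e^{-|w-w'|^2/2}$, the kernel of random cosine features with an output bias, and $P\ne Q$ has a density.
- **(c)** $K$ is universal and unchanged when $z\mapsto-z$ is applied to both arguments. The vectors $X$ and $Z$ are standard and jointly Gaussian, with componentwise correlation $\rho$, where $0<|\rho|<1$.

Case (c) is the benchmark of Belghazi et al. (2018). Its symmetry holds for fully connected networks of any depth whose first layer has independent symmetric weights.

The argument has two parts. The first lemma says that the critic, divided by the training time, looks as if one reweighting from $\mathcal W$ had been used throughout.

**Lemma 2 (tracking).** *Fix $P,b,\alpha$, a kernel $K$ and $\varepsilon>0$. There are $\eta_0,\varepsilon_0\in(0,1]$ such that, for all $\delta,B>0$, some $\tau_*$ has the following property. Consider any run of the form (2), with $\nu_t$ as in Algorithm 1, $\|T_1\|_1\le B$ and all $\eta_t\le\eta_0$. With probability at least $1-\delta$,*

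$$\inf_{h\in\mathcal W}\big\|T_t/\tau_t-K(P-hQ)\big\|_1\le\varepsilon$$

*simultaneously for all $t$ such that $\tau_t\ge\tau_*$ and $\max_{s<t}\|K_s-K\|_*\le\varepsilon_0$.*

The second says that no such reweighting produces a harmless drift.

**Lemma 3 (rigidity).** *If $K^\lambda\sigma$ is constant on $\mathbb R^d$, then $\sigma=0$. In particular $K^\lambda$ is universal. In each of the cases (a)–(c), there is no $h\in\mathcal W$ for which $K(P-hQ)$ is $P$-almost surely constant.*

A compactness argument joins the two.

**Theorem 2 (divergence).** *Assume (a), (b) or (c). For every $b\ge1$ and $\alpha\in(0,1)$ there are $c,\eta_0>0$ such that the following holds for the infinite-width dynamics of Algorithm 1, started from any critic. If $\eta_t\le\eta_0$ for all large $t$, then almost surely (4) holds for all large $t$. Consequently*

$$V(T_t)\to-\infty\quad\text{almost surely.}$$

The theorem covers small constant learning rates and every schedule that tends to zero. It applies even if training starts at the optimal critic $\log(dP/dQ)$, whenever that function is integrable.

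#### 3.3.2 Divergence at finite width

**Theorem 3.** *Let $P\ne Q$ have support $\mathbb R^d$, and train the network (1) by Algorithm 1 with any $b\ge1$ and $\alpha\in(0,1)$. There are $c,\eta_0>0$ such that, for every $\delta>0$, some $\tau_*,c_1,M_0>0$ have the following property. If $M\ge M_0$ and all $\eta_t\le\eta_0$, then with probability at least $1-\delta$ the event (4) holds*

- *for all $t$ with $\tau_*\le\tau_t\le c_1\sqrt M$, when all parameters are trained;*
- *for all $t$ with $\tau_t\ge\tau_*$, when only the output layer is trained.*

The fully trained network thus reaches values of order $-\sqrt M$ or lower. When only the output layer is trained, the objective is concave in finitely many parameters, and the value still tends to $-\infty$. The constants $c$ and $\tau_*$ depend on neither the width nor the learning rates. Lowering the learning rate therefore cannot postpone the failure beyond training time $\tau_*$.

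**Related works.** Reddi et al. (2018) built convex problems on which the moving average in the denominator of Adam prevents convergence. Our failure is related in spirit, but it needs no specially built instance. Convergence theorems for compositional stochastic optimization (Wang et al., 2017; Ghadimi et al., 2020) let the averaging rate vanish, with time or with the horizon, and impose global regularity conditions. They are compatible with our results. In the same way, the bias at one fixed bounded critic does vanish as $\alpha\to0$. Theorems 2 and 3 show that no fixed $\alpha$ is small enough for a wide network. Our passage to finite width uses the familiar argument that few units change sign (Du et al., 2019; see also Chizat et al., 2019).

## 4 Comparison with the uncorrected gradient

Setting $\alpha=1$ in Algorithm 1 removes the correction. The weights in each batch then average exactly to one, and the behavior is decided by the inequalities

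$$P(A)\le1-\big(1-Q(A)\big)^b\quad\text{for all Borel sets }A. \tag{5}$$

These are known in auction theory as Border's (1991) conditions.

**Theorem 4.** *Let $P$ have support $\mathbb R^d$, and consider the infinite-width dynamics with $K=K^\lambda$ and $\alpha=1$. If (5) fails, the conclusion of Theorem 2 holds. If (5) holds and $\eta_t\le1$, then*

$$\mathbb E\|T_t-T_1\|_{\mathcal H}^2=O(\tau_t),$$

*and for every $c>0$ the probability of (4) tends to zero.*

For example, (5) holds for every $b\ge2$ when $\frac12\le dP/dQ\le\frac32$. For all such dependent laws with full support, the correction is what causes the linear divergence. Correlated Gaussians have an unbounded density ratio and violate (5) for every $b$. On that benchmark the algorithm diverges with or without the correction.

## 5 Application: a consistent estimator

The analysis suggests two changes. Each positive should carry the same weight as its negative, so that no mass is lost. The denominator should also treat the two alike.

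**Algorithm 2 (balanced gradient).** Draw the positives independently of the negatives and update $m_t$ as in Algorithm 1. With $y^\pm_i=e^{T_t(W^\pm_{t,i})}$, replace step 3 by

$$m_{t,i}=\min\Big\{m_t+\frac{y_i^+}L,\ L\,(y_i^++y_i^-)\Big\},\qquad \nu_t=\frac1b\sum_{i=1}^b\frac{y_i^-}{m_{t,i}}\big(\delta_{W^+_{t,i}}-\delta_{W^-_{t,i}}\big).$$

The second term of the minimum prevents an old outlier in $m_t$ from switching the gradient off. For a frozen bounded critic, the stationary mean update still tends to the exact gradient of $V$ as $\alpha\to0$. In addition, the optimal critic is now an exact equilibrium for every $\alpha$.

To read off an estimate, form the averaged critic $\bar T_t=\tau_t^{-1}\sum_{s<t}\eta_sT_s$. Clip it to an interval of length at most $\frac14\log t$, and evaluate the empirical version of $V$ on $t$ fresh positives and $t$ fresh negatives. Let $\hat I_t$ be the supremum of the result over all such intervals.

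**Theorem 5 (strong consistency).** *Let $P\ll Q$, and let $K$ be universal, for instance $K=K^\lambda$. Fix any $b\ge1$ and $\alpha\in(0,1]$, and suppose $\sum_t\eta_t^2<\infty$. Under the infinite-width dynamics of Algorithm 2, started from any critic,*

$$\hat I_t\to I(X;Z)\quad\text{almost surely},$$

*whether $I(X;Z)$ is finite or infinite.*

The hypothesis $P\ll Q$ holds whenever $P$ has a density or $I(X;Z)<\infty$.

**Related works.** Yuan et al. (2022) weight differences of gradients by a moving average in contrastive learning. Our proof views Algorithm 2 as a randomly reweighted form of ranking noise-contrastive estimation, whose population optimum is known (Ma & Collins, 2018; van den Oord et al., 2018). The additional observation is that a weight symmetric in the two samples leaves this optimum unchanged, however it depends on the past.

## 6 Conclusion

The moving average of MINE cannot turn the product of the marginals into the joint law. A wide network accumulates the discrepancy, and its bound diverges for every dependent law with full support and finite variance. Balancing the two terms of the gradient gives a consistent estimator.

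The results have limits. The constant $c$ comes from compactness and may be very small, so a short run can still give a useful estimate. We do not treat Adam, large learning rates, averaging rates that tend to zero, or averages that omit the current batch. Outside the wide regime we prove only Theorem 1. Theorem 5 gives no rate of convergence.

## Appendix: Proofs

Let $\mathcal F_t$ be generated by the first $t$ batches, and let it be trivial for $t\le0$. Unless stated otherwise we condition on the initialization, so $T_t$ is $\mathcal F_{t-1}$-measurable.

### A.1 Mass loss

**Proof of Lemma 1.** Call each index $(j,i)$ a slot, and call $j$ its lag. Let $o=(0,1)$. Exchanging the values in two slots preserves their joint law. We write $m'$ for the value of $m$ after such an exchange. For a slot $s\ne o$ of lag $j$, put

$$D_j=\mathbb E\big[(y_o-y_s)_+^2/m^2\big].$$

The quantity $D_0$ is defined, and needed, only when $b\ge2$. All expectations below are finite, because each ratio $y_s/m$ is bounded.

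*Step 1: the missing mass.* Exchange $o$ with a slot $s$ of lag $j$. Then $m'=m-(p_0-p_j)(y_o-y_s)$, which is at most $m$ when $y_o\ge y_s$. Hence

$$\mathbb E\Big[\frac{y_s-y_o}m\Big]=\mathbb E\Big[(y_o-y_s)_+\Big(\frac1{m'}-\frac1m\Big)\Big]=(p_0-p_j)\,\mathbb E\Big[\frac{(y_o-y_s)_+^2}{mm'}\Big]\ge(p_0-p_j)D_j .$$

The weights of all the slots sum to one. Multiplying by $p_j$ and summing over slots gives

$$1-\mathbb E[\omega]\ge b\sum_{j=1}^{k-1}p_j(p_0-p_j)D_j . \tag{6}$$

*Step 2: neighboring lags.* Exchange two slots $s,s'\ne o$ of lags $j$ and $j+1$. Then $m'\le m/q$, so

$$D_{j+1}=\mathbb E\big[(y_o-y_s)_+^2/m'^2\big]\ge q^2D_j .$$

With $f(y)=(y_o-y)_+^2$, the same exchange gives

$$D_j-D_{j+1}=\tfrac12\,\mathbb E\big[(f(y_s)-f(y_{s'}))(m^{-2}-m'^{-2})\big]\ge0 .$$

Indeed, both factors are nonnegative when $y_s\le y_{s'}$, and both are nonpositive otherwise.

Put $D=D_1/q^2$. We have shown that $D_j\le D$ for every $j$, and that $D_j\ge q^{2j}D$ for $j\ge1$.

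*Step 3: conclusion.* The number $\omega-1$ is a convex combination of the numbers $(y_o-y_s)/m$. By Jensen's inequality, $\mathbb E(\omega-1)_+^2\le D$. Since $p_j=p_0q^j$ and $p_0\ge\alpha/b$, inequality (6) yields

$$1-\mathbb E[\omega]\ge\frac{\alpha^2}b\sum_{j=1}^{k-1}\big(q^{3j}-q^{4j}\big)\ \mathbb E(\omega-1)_+^2 .$$

As $k\to\infty$, the sum increases to

$$\frac{q^3\alpha}{(1-q^3)(1-q^4)}\ge\frac{q^3}{12\alpha}.$$

Choose $k_0$ so that it has reached half of its limit. ∎

### A.2 Bounded runs

**Proof of Theorem 1.** Fix an integer $B$, and let $\zeta$ be the first $t$ with $|\theta_t|>B$. For $t<\zeta$ the critics are uniformly bounded on the compact support of $Q$. Hence $m_{t-1}$ and $m_t$ lie in a fixed compact subinterval of $(0,\infty)$.

Sum (3) over $t<\min(\zeta,n)$. The left side is bounded, because $|\beta_t|\le B$ and $|\beta_{t+1}-\beta_t|\le\eta_1/\alpha$. The sum of $\eta_t(\log m_t-\log m_{t-1})$ is bounded by summation by parts, because $\eta_t$ is nonincreasing. Letting $n\to\infty$, we obtain a deterministic constant $C_B$ such that

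$$\sum_{t<\zeta}\eta_t\,\psi(m_{t-1}/m_t)\le C_B .$$

On a compact subinterval of $(0,\infty)$, $\psi(v)$ is at least a positive multiple of $(v-1)^2$. Also $m_{t-1}/m_t-1=\alpha(m_{t-1}-Y_t)/m_t$. On the event $\{t<\zeta\}\in\mathcal F_{t-1}$ it follows that

$$\mathbb E\big[\psi(m_{t-1}/m_t)\mid\mathcal F_{t-1}\big]\ge c_B\operatorname{Var}(Y_t\mid\mathcal F_{t-1})=\frac{c_B}b\operatorname{Var}_Q(e^{T_t})\ge c_B'\operatorname{Var}_Q(T_t),$$

with $c_B,c_B'>0$. So $\sum_{t<\zeta}\eta_t\operatorname{Var}_Q(T_t)$ has finite expectation. A union over $B$ proves the first claim.

If $\theta_t$ converges, then $\sum_t\eta_t=\infty$ forces the limiting variance to be zero. By continuity the limiting critic is constant on the support of $Q$, which contains that of $P$. ∎

### A.3 Tracking

We use the following maximal inequality. Let $\xi_s$ be $\mathcal F_s$-measurable with values in a separable Hilbert space. Suppose that $\mathbb E[\xi_s\mid\mathcal F_{s-k}]=0$, $\mathbb E\|\xi_s\|^2\le v$ and $\eta_s\le1$. Then

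$$\Pr\Big(\exists t:\ \tau_t\ge\tau_*,\ \Big\|\sum_{s<t}\eta_s\xi_s\Big\|>\varepsilon\tau_t\Big)\le\frac{16kv}{\varepsilon^2\tau_*}. \tag{7}$$

To see this, split the sum into $k$ martingales according to $s\bmod k$. Doob's inequality and Cauchy–Schwarz bound the expected squared maximum over $\tau_t\le u$ by $4kvu$. Now apply Markov's inequality on each range $2^j\tau_*\le\tau_t\le2^{j+1}\tau_*$, and sum over $j\ge0$.

**Proof of Lemma 2.** Put $C_K=\|K\|_*+1$ and

$$J_s=\frac1b\sum_i\big(\langle W^+_{s,i}\rangle+L\langle W^-_{s,i}\rangle\big).$$

These variables are i.i.d. and square integrable. They satisfy $\int\langle w\rangle\,d|\nu_s|\le J_s$ and $\langle W^-_{s,i}\rangle\le J_s$. Fix $k\ge k_0$, to be chosen below.

*Step 1: frozen weights.* For $s\ge k$, evaluate the single critic $T_{s-k+1}$ on the negatives of batches $s-k+1,\dots,s$. Given $\mathcal F_{s-k}$, the exponentials of these values are i.i.d. Let $\omega^\circ_{s,i}$ be the weight that Lemma 1 assigns to $W^-_{s,i}$, where batch $s-j$ has lag $j$.

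Put $\omega'_{s,i}=\min(\omega_{s,i},\omega^\circ_{s,i})$ for $s\ge k$, and $\omega'_{s,i}=0$ for $s<k$. Let $\nu'_s$ be $\nu_s$ with $\omega'$ in place of $\omega$, and define

$$h_s(w)=\frac1b\sum_i\mathbb E\big[\omega'_{s,i}\mid\mathcal F_{s-k},\ W^-_{s,i}=w\big].$$

The function $v\mapsto v+\gamma(v-1)_+^2$ is convex and increasing. Jensen's inequality and Lemma 1 therefore give $h_s\in\mathcal W$. The $\mathcal H$-valued variable

$$\xi_s=K\nu'_s-K(P-h_sQ)$$

has mean zero given $\mathcal F_{s-k}$, and $\mathbb E\|\xi_s\|_{\mathcal H}^2\le C_K\,\mathbb E J_1^2$.

*Step 2: the cost of freezing.* Suppose $\max_{s<t}\|K_s-K\|_*\le\varepsilon_0\le1$. For $s<t$ we then have

$$|T_{s+1}(w)-T_s(w)|\le\eta_0C_KJ_s\langle w\rangle .$$

Let $k\le s<t$. At each negative in the window ending at $s$, the critic actually used differs from $T_{s-k+1}$ by at most

$$\Delta_s=\eta_0C_K\,(J_{s-k+1}+\dots+J_s)^2 .$$

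Discarding the older terms of $m_s$ can only increase $\omega_{s,i}$. Thus $\omega_{s,i}\le e^{2\Delta_s}\omega^\circ_{s,i}/(1-q^k)$, and so

$$0\le\omega_{s,i}-\omega'_{s,i}\le L\min\{1,\ q^k+2\Delta_s\}.$$

It follows that

$$\int\langle w\rangle\,d|\nu_s-\nu'_s|\le e_s:=J_s\min\{1,\ q^k+2\Delta_s\}.$$

For $s<k$ the same bound holds with $e_s=J_s$. In both cases $e_s$ is a function of the data alone and is independent of $\mathcal F_{s-k}$.

*Step 3: summation.* The average $\bar h_t=\tau_t^{-1}\sum_{s<t}\eta_sh_s$ lies in the convex set $\mathcal W$. By (2),

$$T_t-\tau_tK(P-\bar h_tQ)=T_1+\sum_{s<t}\eta_s\xi_s+\sum_{s<t}\eta_s\big[(K_s-K)\nu_s+K(\nu_s-\nu'_s)\big].$$

Put $C_1=\|\langle\cdot\rangle\|_1$ and $g_s=\varepsilon_0J_s+C_Ke_s$. Since $|f(w)|\le C_K^{1/2}\|f\|_{\mathcal H}\langle w\rangle$ for $f\in\mathcal H$, we obtain

$$\big\|T_t-\tau_tK(P-\bar h_tQ)\big\|_1\le B+C_1C_K^{1/2}\Big\|\sum_{s<t}\eta_s\xi_s\Big\|_{\mathcal H}+C_1\sum_{s<t}\eta_sg_s .$$

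First choose $k$ large, and then $\eta_0$ and $\varepsilon_0$ small, so that $C_1\mathbb E g_s\le\varepsilon/4$ for $s\ge k$. This is possible by dominated convergence.

The constant $B$ and the means of the terms with $s<k$ contribute at most $\varepsilon\tau_t/4$ once $\tau_*$ is large. Finally, apply (7) to $\xi_s$ and to $g_s-\mathbb E g_s$. For large $\tau_*$, with probability at least $1-\delta$, each of these two sums contributes at most $\varepsilon\tau_t/4$ at all times with $\tau_t\ge\tau_*$. ∎

### A.4 Rigidity

**Proof of Lemma 3.** Write $s_+=(s+|s|)/2$ and, for $s\ne0$, $\mathbf 1_{s>0}=(1+\operatorname{sgn}s)/2$. The cross terms vanish by the symmetry of $u$, so

$$K^\lambda(w,w')=1+\tfrac{1+\lambda}4\,\tilde w\cdot\tilde w'+\tfrac14G(\tilde w,\tilde w').$$

Here, for $v,v'\in\mathbb R^{d+1}$ at angle $\vartheta$,

$$\begin{aligned}G(v,v')&=\mathbb E\big[|u\cdot v||u\cdot v'|\big]+\lambda\,(v\cdot v')\,\mathbb E\big[\operatorname{sgn}(u\cdot v)\operatorname{sgn}(u\cdot v')\big]\\&=\tfrac2\pi|v||v'|\big(\sin\vartheta+(1+\lambda)(\tfrac\pi2-\vartheta)\cos\vartheta\big).\end{aligned}$$

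The second line is the standard arc-cosine computation (Cho & Saul, 2009). As a function of $v$, $G(v,v')$ is even and positively homogeneous of degree one. It is Lipschitz with constant $O(|v'|)$, and it is smooth off the line $\mathbb Rv'$.

Suppose $K^\lambda\sigma$ is constant, and put $F(v)=\int G(v,\tilde w')\,d\sigma(w')$. Then $w\mapsto F(\tilde w)$ is affine. By homogeneity, $F$ equals a linear form $\ell$ on the half-space $\{v_{d+1}>0\}$. Since $F$ is even, it equals $-\ell$ on the opposite half-space.

A nonzero point $e$ with $e_{d+1}=0$ lies on none of the lines $\mathbb R\tilde w'$. By dominated convergence, $F$ is differentiable at $e$. Its derivative there must equal both $\ell$ and $-\ell$. Hence $\ell=0$ and $F=0$.

It follows that $\iint G(\tilde w,\tilde w')\,d\sigma\,d\sigma=0$. Both terms in the definition of $G$ are positive semidefinite, so $\int|u\cdot\tilde w|\,d\sigma(w)=0$ for almost every $u$. By continuity this holds for every $u$. Take $u=(a,-s)$ and differentiate twice in $s$ in the sense of distributions. This shows that the image of $\sigma$ under $w\mapsto a\cdot w$ is zero for every $a$. So the Fourier transform of $\sigma$ vanishes, and $\sigma=0$.

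Now let $h\in\mathcal W$, put $\sigma=P-hQ$, and suppose that $K\sigma$ is $P$-almost surely constant.

*Case (a).* By continuity and full support, $K\sigma$ is constant everywhere. Hence $hQ=P$, and $h$ has mean one. The definition of $\mathcal W$ then gives $h=1$, which contradicts $P\ne Q$.

*Case (b).* The convolution of $\sigma$ with the Gaussian is real analytic, and it is constant on a set of positive Lebesgue measure. It is therefore constant everywhere. It also tends to zero at infinity, so it vanishes. Taking Fourier transforms gives $\sigma=0$, and we conclude as in (a).

*Case (c).* Again $K\sigma$ is constant everywhere. Let a prime denote the image under $z\mapsto-z$, so that $Q'=Q$. By symmetry, $K\sigma'$ is the same constant. Universality gives $\sigma=\sigma'$, and hence

$$P-P'=(h-h')Q\le LQ .$$

But along $z=\operatorname{sgn}(\rho)\,x$, as $|x|\to\infty$, the continuous function $dP/dQ$ tends to infinity while $dP'/dQ$ tends to zero. This is a contradiction. ∎

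### A.5 Divergence

**Proof of Theorem 2.** The set $\mathcal W$ is closed, convex and bounded in $L^2(Q)$, so it is weakly compact. The map $h\mapsto K(hQ)$ from $L^2(Q)$ to $\mathcal H$ is Hilbert–Schmidt, because $\mathbb E_QK(W,W)<\infty$. Therefore

$$\mathcal G=\{K(P-hQ):h\in\mathcal W\}$$

is compact in $\mathcal H$, and hence compact for $\|\cdot\|_1$.

Each $g\in\mathcal G$ is continuous and, by Lemma 3, is not $P$-almost surely constant. The open set $\{g>\mathbb E_Pg\}$ thus meets the support of $P$. That support is contained in the support of $Q$, so $Q(g>\mathbb E_Pg)>0$.

We claim that for some $c>0$,

$$\inf_{g\in\mathcal G}\|f-g\|_1\le c\quad\Longrightarrow\quad Q\big(f\ge\mathbb E_Pf+c\big)\ge c . \tag{8}$$

Otherwise there are counterexamples $f_n$ for $c=1/n$. A subsequence converges in $\|\cdot\|_1$ to some $g\in\mathcal G$. Along it, $f_n-\mathbb E_Pf_n\to g-\mathbb E_Pg$ in $Q$-probability. This gives $Q(g>\mathbb E_Pg)=0$, a contradiction.

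Apply Lemma 2 with $\varepsilon=c$ and $K_s=K$, and apply (8) to $f=T_t/\tau_t$. Since $\delta$ is arbitrary, this proves the theorem when all $\eta_t\le\eta_0$. If that bound holds only from some time on, condition on the past at that time, restart the argument there, and replace $c$ by $c/2$. ∎

**Proof of Theorem 3.** Take $K=K^\lambda$ and the constant $c$ of (8). Take $\eta_0$ and $\varepsilon_0$ from Lemma 2 with $\varepsilon=c$.

Over the initialization, $\mathbb E\,T_1(w)^2\le\langle w\rangle^2$. By Markov's inequality, $\|T_1\|_1\le B$ with probability at least $1-\delta/4$, where $B$ does not depend on $M$. Take $\tau_*$ from Lemma 2 for this $B$ and for $\delta/4$. By (8), it remains to show that $\|K_s-K^\lambda\|_*\le\varepsilon_0$ throughout the stated range of times, with probability at least $1-\delta/2$.

We use the uniform law of large numbers in two standard forms. One is for Vapnik–Chervonenkis classes of sets. The other is for functions that are continuous in a compact index and have an integrable envelope.

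Let $K^{(M)}$ be $K^\lambda$ with expectations replaced by averages over the initial $u_j$. By homogeneity, it suffices to compare the two kernels on pairs of unit vectors. The uniform law then gives $\|K^{(M)}-K^\lambda\|_*\to0$ in probability. For $\lambda=0$ we have $K_s=K^{(M)}$ at every step, and the proof is complete.

Let $\lambda=1$, and let superscripts denote time. Write

$$(u_j^{s+1}\cdot\tilde w)_+-(u_j^s\cdot\tilde w)_+=\chi_j^s(w)\,(u_j^{s+1}-u_j^s)\cdot\tilde w .$$

Here $\chi_j^s(w)\in[0,1]$, and we take it to be $\mathbf 1\{u_j^s\cdot\tilde w>0\}$ when the sign does not change. Then (2) holds exactly with

$$K_s(w,w')=1+\frac1M\sum_j\Big[(u_j^{s+1}\cdot\tilde w)_+(u_j^s\cdot\tilde w')_++(a_j^s)^2\chi_j^s(w)\,\mathbf 1\{u_j^s\cdot\tilde w'>0\}\,\tilde w\cdot\tilde w'\Big].$$

Measure a unit $(a,u)$ by the norm $|a|+|u|$, and let $n_j=1+|u_j^1|$ be the initial norm of unit $j$. Step $s$ moves each unit by at most $\eta_sJ_s/\sqrt M$ times its current norm. Its displacement up to time $t$ is therefore at most

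$$n_j\Big[\exp\Big(M^{-1/2}\sum_{s<t}\eta_sJ_s\Big)-1\Big].$$

Fix $\kappa\in(0,1]$. By Markov's inequality there is $c_1>0$, independent of $M$ and of the learning rates, with the following property. With probability at least $1-\delta/4$, the displacement is at most $\kappa n_j$ for all $j$ and all $t$ with $\tau_t\le c_1\sqrt M$.

On this event, unit $j$ can change sign at a unit vector $v$ only if $|u_j^1\cdot v|\le\kappa n_j$. Comparing the summands one by one gives, for $s<t$,

$$\|K_s-K^{(M)}\|_*\le\frac{6\kappa}M\sum_jn_j^2+2\sup_{|v|=1}\frac1M\sum_j\mathbf 1\{|u_j^1\cdot v|\le\kappa n_j\}.$$

The sets in the last term are intersections of two half-spaces in the coordinates $(u,|u|)$, so they form a Vapnik–Chervonenkis class. As $M\to\infty$, the right side thus converges in probability to

$$6\kappa\,\mathbb E(1+|u|)^2+2\Pr\big(|u\cdot v|\le\kappa(1+|u|)\big),$$

where $v$ is any unit vector. Choose $\kappa$ so that this is below $\varepsilon_0/2$, and then choose $M_0$ large. ∎

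### A.6 The uncorrected gradient

**Proof of Theorem 4.** For $\alpha=1$, the sum $\frac1b\sum_i\omega_{t,i}\mathbf 1_A(W^-_{t,i})$ is at most one, and it vanishes unless some negative lies in $A$. The proof of Lemma 2 therefore applies with $k=1$, $\omega'=\omega$ and $e_s=0$, once $\mathcal W$ is replaced by

$$\mathcal W_1=\big\{h:\ 0\le h\le b,\ \ \mathbb E_Q[h\mathbf 1_A]\le1-(1-Q(A))^b\text{ for all }A\big\}.$$

This set is also closed, convex and bounded in $L^2(Q)$. If (5) fails, then $hQ\ne P$ for every $h\in\mathcal W_1$. By the first part of Lemma 3 and full support, $K(P-hQ)$ is never $P$-almost surely constant. The proof of Theorem 2 now applies without change.

Suppose instead that (5) holds. Applying it to the sets $\{T>s\}$ shows that $\max_iT(W_i^-)$ stochastically dominates $T(W^+)$. The mini-batch objective

$$\hat V_t(T)=\frac1b\sum_iT(W^+_{t,i})-\log\Big(\frac1b\sum_ie^{T(W^-_{t,i})}\Big)$$

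therefore has mean at most $\log b$ for every fixed critic $T$. It is concave in $T$, and its derivative at $T_t$ is $\nu_t$. By the reproducing property,

$$\|T_{t+1}-T_1\|_{\mathcal H}^2\le\|T_t-T_1\|_{\mathcal H}^2+2\eta_t\big(\hat V_t(T_t)-\hat V_t(T_1)\big)+\eta_t^2C_KJ_t^2 .$$

The mean of $\hat V_t(T_1)$ is finite. Taking expectations and summing gives $\mathbb E\|T_t-T_1\|^2_{\mathcal H}=O(\tau_t)$. So $\|T_t\|_1/\tau_t\to0$ in probability, whereas (4) requires $\|T_t\|_1\ge c^2\tau_t$. ∎

### A.7 Consistency

**Proof of Theorem 5.** Let $r=dP/dQ$. Define a probability measure on pairs, and two functions of a pair, by

$$d\mu=\tfrac12\big(r(w)+r(w')\big)\,dQ(w)\,dQ(w'),\qquad\pi=\frac{r(w)}{r(w)+r(w')},\qquad\pi_T=\frac{e^{T(w)}}{e^{T(w)}+e^{T(w')}} .$$

For independent $W^+\sim P$ and $W^-\sim Q$, let $\ell(T)=\log\big(1+e^{T(W^-)-T(W^+)}\big)$. If $\Lambda(w,w')$ is bounded and symmetric, then averaging over the two orders of the pair gives

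$$\mathbb E\big[\Lambda(W^+,W^-)\,\ell(T)\big]=\int\Lambda\,\big(H(\pi)+\mathrm{kl}(\pi,\pi_T)\big)\,d\mu , \tag{9}$$

where $H$ and $\mathrm{kl}$ are the binary entropy and the binary divergence. Put

$$\mathcal E(T)=\int\mathrm{kl}(\pi,\pi_T)\,d\mu .$$

By (9) with $\Lambda=1$, the functional $\mathcal E$ is convex and $1$-Lipschitz for $\|\cdot\|_1$.

*Step 1: approximation.* Let $S_R$ be $\log r$ clipped to $[-R,R]$. Then $\pi_{S_R}$ lies between $\frac12$ and $\pi$, and it tends to $\pi$ $\mu$-almost everywhere as $R\to\infty$. By bounded convergence, $\mathcal E(S_R)\to0$. Also $\mathbb E_PS_R\to I(X;Z)$ and $\mathbb E_Qe^{S_R}\to1$, so $V(S_R)\to I(X;Z)$.

The space $\mathcal H$ is dense in $L^1(P+Q)$. Indeed, a bounded function $f$ that annihilates it satisfies $K(f(P+Q))=0$, and so vanishes almost everywhere by universality. Consequently

$$\inf\{\mathcal E(S):S\in T_1+\mathcal H\}=0 .$$

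*Step 2: optimization.* Fix $S\in T_1+\mathcal H$, and put $U_t=\|T_t-S\|_{\mathcal H}^2$ and $G_t=\int(T_t-S)\,d\nu_t$. Then

$$U_{t+1}=U_t+2\eta_tG_t+\eta_t^2\|K\nu_t\|_{\mathcal H}^2 . \tag{10}$$

Let $\Lambda_i=(y_i^++y_i^-)/m_{t,i}$. The quantity $m_t+y_i^+/L$ is the sum of $(y_i^++y_i^-)/L$ and a nonnegative term that does not involve pair $i$. Given the past and the other pairs, $\Lambda_i$ is therefore a symmetric function of pair $i$, with values in $[1/L,L]$.

Let $\ell_i$ be the loss $\ell$ on pair $i$. The $i$-th term of the average defining $\nu_t$ is $-\Lambda_i$ times the derivative of $\ell_i$ at $T_t$. By convexity,

$$G_t\le-\frac1b\sum_i\Lambda_i\big(\ell_i(T_t)-\ell_i(S)\big).$$

When we apply (9), the entropy terms cancel and leave

$$\mathbb E[G_t\mid\mathcal F_{t-1}]\le-\mathcal E(T_t)/L+L\,\mathcal E(S). \tag{11}$$

The weights in $\nu_t$ are at most $L$, so $\mathbb E[\|K\nu_t\|^2_{\mathcal H}\mid\mathcal F_{t-1}]\le C$ for a constant $C$. By (10) and (11), $\mathbb EU_t=O(1+\tau_t)$. By Cauchy–Schwarz, $\mathbb EG_t^2\le C\,\mathbb EU_t$. Hence

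$$\sum_t\frac{\eta_t^2\,\mathbb EG_t^2}{(1+\tau_{t+1})^2}<\infty .$$

The martingale convergence theorem and Kronecker's lemma give, almost surely,

$$\sum_{s<t}\eta_s\big(G_s-\mathbb E[G_s\mid\mathcal F_{s-1}]\big)=o(\tau_t).$$

The last terms in (10) are almost surely summable. Summing (10), and using $U_t\ge0$, (11) and the convexity of $\mathcal E$, we obtain

$$\limsup_t\mathcal E(\bar T_t)\le\limsup_t\frac1{\tau_t}\sum_{s<t}\eta_s\,\mathcal E(T_s)\le L^2\,\mathcal E(S).$$

Apply this to a sequence of critics $S$ from Step 1. It follows that $\mathcal E(\bar T_t)\to0$ almost surely.

*Step 3: estimation.* The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $t$ i.i.d. real variables is uniformly within $\epsilon$ of the true one, except with probability $2e^{-2t\epsilon^2}$. Apply it with $\epsilon=t^{-1/3}$ to the values of $\bar T_t$ on the fresh positives and on the fresh negatives. Almost surely, both bounds hold for all large $t$.

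After a shift, each admissible clipping of $\bar T_t$ is a monotone function of $\bar T_t$ with values in $[0,\frac14\log t]$. Its exponential is monotone as well, with values in $[1,t^{1/4}]$. Its empirical and true values therefore differ by at most

$$\big(\tfrac14\log t+t^{1/4}\big)\,t^{-1/3},$$

uniformly over the intervals. This tends to zero. Since $V\le I(X;Z)$, we get $\limsup_t\hat I_t\le I(X;Z)$.

For the reverse inequality, fix an outcome on which the preceding almost sure statements hold. Take a subsequence along which $\hat I_t$ tends to its lower limit. By Pinsker's inequality, $\pi_{\bar T_t}\to\pi$ in $L^2(\mu)$. Along a further subsequence the convergence holds $\mu$-almost everywhere. By Fubini's theorem there is a point $w'$ with $0<r(w')<\infty$ such that

$$\bar T_t(w)-\bar T_t(w')+\log r(w')\to\log r(w)\quad\text{for }Q\text{-almost every }w .$$

Clip the left side to $[-R,R]$. Up to a constant, this is an admissible clipping of $\bar T_t$ for large $t$. By bounded convergence its value tends to $V(S_R)$. Thus $\liminf_t\hat I_t\ge V(S_R)$, and letting $R\to\infty$ completes the proof. ∎
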